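\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\nd}{\mathrm{n}}

\title{Trade-off Functions for DP-SGD with Random Allocation:\\
Short Proofs of the Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a half-page proof of the closed-form $f$-DP guarantee of van Dijk and
Ertan for DP-SGD with random allocation. Their proof reduces DP-SGD to a
dominating pair of distributions and applies the Berry--Esseen theorem. A later
proof replaces Berry--Esseen by a second moment but keeps the reduction. We
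remove the reduction too. The likelihood ratios of the individual rounds are
already uncorrelated in the adaptive algorithm, so the Cauchy--Schwarz inequality
applies to DP-SGD directly. We also give a short proof of their asymptotic
Gaussian-DP theorem. It uses one integration by parts in place of an Edgeworth
expansion, and it yields the explicit convergence rates that they left open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

DP-SGD \citep{Abadi} achieves differential privacy \citep{DMNS} by clipping
gradients and adding Gaussian noise to their sum over each minibatch. In the
$f$-DP framework \citep{DRS}, its guarantee is a trade-off function $f$. An
adversary who tests for the presence of a sample with false positive rate $a$ has
false negative rate at least $f(a)$. Privacy is strong when $f(a)$ is close to
$1-a$, the value achieved by guessing.

Under \emph{random allocation}, each sample independently joins one of the $M$
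rounds of an epoch, chosen uniformly. Let $\sigma$ be the noise multiplier and put
\[
\nu=\sqrt{\frac{e^{1/\sigma^2}-1}{M}},\qquad
\mu=\sqrt{\frac{e^{1/\sigma^2}-1}{M-1}}>\nu .
\]
The main theorem of \citet[Theorem~3.1]{vDE} states that, under a validity
condition, one epoch satisfies $f(a)\ge 1-a-\delta$ for an explicit $\delta$,
which has order $\mu$ when $\sigma$ is fixed. We derive this theorem from the bound
\begin{equation}
f(a)\ \ge\ 1-a-\nu/2,
\label{eq:intro}
\end{equation}
which holds for all $M$, $\sigma$ and $a$.

Inequality \eqref{eq:intro} is due to \citet[Theorem~3.3]{EvD}, and theirs is the
simplest earlier route to the main theorem that we know. It has two stages. The
first invokes the dominating-pair theorem of \citet{Chua} and \citet{FS}, which
replaces the adaptive algorithm by a test on $M$ scalar Gaussians. The second
computes the variance of the likelihood ratio of that test and applies
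Cauchy--Schwarz.

We show that the first stage can be deleted. Its purpose is to make the terms of
the likelihood ratio independent, but a variance computation only needs them to
be uncorrelated. In DP-SGD itself, each term has conditional mean one given the
earlier rounds, however the gradients are chosen. This already makes the terms
uncorrelated.

For $E$ epochs, \citet[Theorem~4.2]{vDE} prove a second, finer result:
$f\ge G_{\mu+\gamma'_M}\otimes f_{0,\hat\delta_M}$, with
$\gamma'_M=O(\sqrt{\ln M}/M)$ and $\hat\delta_M=o(1/M)$. This concerns the shape
of the whole curve and does not follow from the variance of the likelihood ratio.
Their proof uses a two-term Edgeworth expansion under both hypotheses and leaves
the two sequences unspecified. We obtain the result from the variance of one
further random variable, a Stein kernel of the likelihood ratio.

We make two contributions.
\begin{enumerate}
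\item A direct proof of the main theorem of \citet{vDE} at full strength, with no
dominating pair and no normal approximation (Theorem~\ref{th:main} and
Corollary~\ref{cor:main}).
\item A short proof of their asymptotic theorem through an explicit inequality for
finite $M$ and $E$ (Theorem~\ref{th:gdp} and Corollary~\ref{cor:asym}). This
answers their question of making $\gamma'_M$ and $\hat\delta_M$ explicit.
\end{enumerate}
The proofs are in the appendix, in two independent tracks described in
Appendix~\ref{app:outline}.

\textbf{Related work.}
The value $\nu^2$ of the chi-square divergence of the scalar test follows from
R\'enyi divergence computations of \citet{LT}, \citet{FS} and \citet{DCO}. Its use
for \eqref{eq:intro} comes from \citet{EvD}, so our first contribution is the proof
and not the bound. Appendix~\ref{app:related} covers Gaussian approximations and
the origins of the techniques we use.

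\section{Background: DP-SGD \& \texorpdfstring{$f$}{f}-DP}
\label{sec:background}

A rejection rule $\phi\in[0,1]$ for testing $P$ against $Q$ has errors
$\alpha=\Ex_P[\phi]$ and $\beta=1-\Ex_Q[\phi]$. The trade-off function is
$T(P,Q)(a)=\inf\{\beta:\alpha\le a\}$. A mechanism is $g$-DP if its output
distributions on any two neighboring datasets, taken in either order, have
trade-off function at least $g$. Write $\Phi$ and $\nd$ for the standard normal
distribution function and density, and
\[
G_\lambda(a)=\Phi(\Phi^{-1}(1-a)-\lambda),\qquad
f_{0,\delta}(a)=\max\{1-a-\delta,0\}.
\]

We use the following general facts from \citet[Section~3]{DRS}. The product
$T(P,Q)\otimes T(P',Q')=T(P\times P',Q\times Q')$ is well defined, commutative,
associative and monotone. The adaptive composition of $E$ mechanisms that are
each $g$-DP is $g^{\otimes E}$-DP. For Section~\ref{sec:asym} we also need
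$G_\lambda^{\otimes E}=G_{\lambda\sqrt E}$,
$f_{0,\delta}^{\otimes E}=f_{0,1-(1-\delta)^E}$ and
\begin{equation}
(G_\lambda\otimes f_{0,\delta})(a)=
\begin{cases}
(1-\delta)\,G_\lambda\bigl(a/(1-\delta)\bigr)&\text{if } a<1-\delta,\\
0&\text{otherwise.}
\end{cases}
\label{eq:tensor}
\end{equation}

\textbf{Adversarial model.}
As in \citet{vDE}, neighboring datasets differ in one position, where $d'$ holds a
sample and $d$ holds a null sample with gradient zero. Round $j$ clips the
gradients in its minibatch to norm at most $C$ and releases their sum plus
$N(0,\sigma^2C^2I)$ noise. Let $U_j$ be this release divided by $\sigma C$. Let $A$
be the allocation of the samples common to $d$ and $d'$. We let the adversary see
$A$ as well, and call $H_j=(A,U_1,\dots,U_{j-1})$ the \emph{history} of round $j$.

If the differing sample is allocated to round $k$, then by definition of the
algorithm
\begin{equation}
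U_j\mid H_j\ \sim\ N\bigl(b_j+\mathbf 1_{\{j=k\}}v_j,\ I\bigr),
\qquad \|v_j\|\le 1/\sigma .
\label{eq:model}
\end{equation}
Here $b_j$ is the scaled sum of the clipped gradients of the common samples in
round $j$, and $v_j$ is the scaled clipped gradient of the differing sample at the
current model. Both are functions of $H_j$, and these functions do not depend
on $k$. Let $P_k$ be the resulting distribution of $(A,U_1,\dots,U_M)$, where $k=0$
means that no round is shifted. The round of the differing sample is uniform and
independent of $A$. The adversary therefore observes
\[
P_0\ \text{ under } d,\qquad
\bar P=\frac1M\sum_{k=1}^MP_k\ \text{ under } d'.
\]

Throughout, $f$ is the largest trade-off function for which one epoch is $f$-DP
for every choice of gradient functions. The scalar test analyzed by \citet{vDE} is
the one-dimensional case $b_j=0$, $v_j=1/\sigma$ of \eqref{eq:model}. When there
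are several epochs, each draws an independent allocation.

\section{Main Theorem}
\label{sec:main}

\begin{theorem}\label{th:main}
Let $M\ge1$, $\sigma>0$ and $\nu/2\le\delta\le1$. Then, for $a\in[0,1]$,
\[
f(a)\ge 1-a-\delta .
\]
Moreover, $E$ epochs of DP-SGD are $f^{\otimes E}$-DP, and
\[
f^{\otimes E}(a)\ge\max\{(1-\delta)^E-a,\,0\}.
\]
\end{theorem}

The theorem of van Dijk and Ertan is the following special case.

\begin{corollary}[{\citealp[Theorem~3.1]{vDE}}]\label{cor:main}
Let $M\ge2$, let $B\in[0.4097,0.4748]$ be the Berry--Esseen constant, and let
$K=e^{1/\sigma^2}(1+4e^{-3/\sigma^2})/(1-e^{-1/\sigma^2})^2$. Suppose that
\begin{equation}
\begin{aligned}
\delta\ \ge\ &2BK\mu+\frac{\mu}{\sqrt{2\pi}}
+\left\{\frac1{4\sqrt{2\pi}}+\frac1{2\sqrt{2e\pi}}
\left(1+\frac{e^{1/\sigma^2}}{1-e^{-1/\sigma^2}}\right)\right\}\mu^2\\
&+\frac{\mu^3}{4\sqrt{2e\pi}}+\frac{\mu^4}{32\sqrt{2e\pi}}
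+\frac{4.52\,M^{-25/24}}{2.88\sqrt{\ln M}-2.41/\sqrt{\ln M}}
\end{aligned}
\label{eq:delta}
\end{equation}
and
\begin{equation}
\delta+BK\mu\le \tfrac12-\Phi\bigl(-(e^{1/\sigma^2}-1)/2\bigr).
\label{eq:valid}
\end{equation}
Then all conclusions of Theorem~\ref{th:main} hold.
\end{corollary}

\subsection{Interpretation}

\textbf{What has been removed.}
Both earlier proofs rest on the dominating-pair theorem. In \citet{FS}, that
theorem is proved by dominating each round by a scalar Gaussian pair, converting
domination into a randomized map by Blackwell's theorem, and chaining these maps
through the adaptive rounds. None of these steps occurs in our proof, and no step
replaces them. The only change to the variance computation of \citet{EvD} is that
its expectations become conditional on the history. The Berry--Esseen estimates,
threshold inversion, truncation and Taylor expansion of \citet{vDE} are also absent.

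\textbf{Dependence on the actual gradients.}
Since the proof never passes to a worst case, it also shows that every rejection
rule for a given pair $d,d'$ satisfies
\[
\alpha+\beta\ \ge\ 1-\frac1{2M}
\Bigl(\sum_{k=1}^M\Ex_{P_0}\bigl[e^{\|v_k\|^2}-1\bigr]\Bigr)^{1/2}.
\]
A sample is thus better protected if its gradients tend to be small along a
training run that does not use it. A dominating pair discards this information.

\section{Asymptotic Analysis}
\label{sec:asym}

The loss in Theorem~\ref{th:main} grows linearly in $E$, whereas Gaussian
parameters grow like $\sqrt E$. The next theorem compares $f$ with a Gaussian
trade-off function at finite $M$.

\begin{theorem}\label{th:gdp}
Let $M\ge1$, $\sigma>0$, $0<\delta\le1/2$ and $z=\Phi^{-1}(1-\delta)$. Define
\[
\gamma=\nu^2\left(1+z+\frac{e^{4/\sigma^2}-1}{10M\delta}\right).
\]
If $\gamma\le\nu/3$, then $f\ge G_{\nu+\gamma}\otimes f_{0,\delta}$ and, for every
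$E\ge1$,
\[
f^{\otimes E}\ \ge\ G_{(\nu+\gamma)\sqrt E}\otimes f_{0,1-(1-\delta)^E}.
\]
\end{theorem}

\begin{corollary}[{\citealp[Theorem~4.2]{vDE}}]\label{cor:asym}
Fix $\sigma>0$. There are sequences $\hat\delta_M=o(1/M)$ and
$\gamma'_M=O(\sqrt{\ln M}/M)$ with
$f\ge G_{\mu+\gamma'_M}\otimes f_{0,\hat\delta_M}$. If $E=r_M^2M$ is an integer and
$r_M\to c\ge0$ as $M\to\infty$, then
\[
f^{\otimes E}(a)\ge G_{c\sqrt{e^{1/\sigma^2}-1}}(a)-o(1)
\]
uniformly in $a\in[0,1]$. For $c=0$, $f^{\otimes E}(a)\to1-a$ uniformly.
\end{corollary}

\textbf{Explicit rates.}
The proof shows that one may take
\begin{equation}
\hat\delta_M=\frac1{M\sqrt{\ln M}},\qquad
\gamma'_M=\frac{e^{1/\sigma^2}-1}{M}
\left(1+\frac{e^{4/\sigma^2}+19}{10}\sqrt{\ln M}\right)
\label{eq:rates}
\end{equation}
whenever $M\ge3$ and $\gamma'_M\le\nu/3$.

\section{Concrete Parameter Settings}

\subsection{Single-Epoch Regime}

For a target $\delta$, Theorem~\ref{th:main} asks for
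$M\ge(e^{1/\sigma^2}-1)/(4\delta^2)$, the same requirement as in \citet{EvD}.
Table~\ref{tab} compares it with \eqref{eq:delta} and \eqref{eq:valid}.

\begin{table}[ht]
\centering
\caption{Rounds $M$ sufficient for $\delta=1/100$ and $E=1$. The middle column is
from \citet[Table~1]{vDE}.}
\label{tab}
\smallskip
\begin{tabular}{crr}
\toprule
$\sigma$ & Corollary~\ref{cor:main} & Theorem~\ref{th:main}\\
\midrule
$0.5$ & $1.57\times10^9$ & $133{,}996$\\
$1.0$ & $1.14\times10^6$ & $4{,}296$\\
$2.0$ & $1.49\times10^7$ & $711$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Multiple Epochs}

Take $\sigma=1$, $M=1.14\times10^6$ and $\delta=10^{-7}$ in Theorem~\ref{th:gdp}.
Then $z\approx5.20$, $\nu\approx1.228\times10^{-3}$ and
$\gamma\approx8.02\times10^{-5}$, so $\gamma\le\nu/3$. For $E=100$ we obtain
\[
f^{\otimes100}\ge G_{0.0131}\otimes f_{0,10^{-5}}.
\]
The Gaussian parameter is within $7\%$ of the value $\nu\sqrt E\approx0.0123$
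suggested by the limit.

\section{Conclusion}

The closed-form guarantee for random allocation follows from orthogonality and
Cauchy--Schwarz, applied to DP-SGD as it runs. The Gaussian refinement needs one
more variance computation and then comes with explicit constants. We have not
optimized these constants. In particular, the factor $e^{4/\sigma^2}$ makes
Theorem~\ref{th:gdp} require a large $M$ when $\sigma$ is small.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system.

\appendix

\section{Appendix Outline}
\label{app:outline}

Appendix~\ref{app:related} discusses earlier work. The proofs follow in two tracks,
neither of which uses the other.

\textbf{Non-asymptotic track (Appendix~\ref{app:main}).}
We prove Theorem~\ref{th:main} from the definition \eqref{eq:model} of the
algorithm, and check that it contains Corollary~\ref{cor:main}.

\textbf{Asymptotic track (Appendix~\ref{app:stein}).}
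Lemma~\ref{lem:scalar} passes to scalar observations.
Proposition~\ref{prop:stein} computes a Stein kernel, and
Proposition~\ref{prop:beta} uses it to bound the false negative rate.
Theorem~\ref{th:gdp} and Corollary~\ref{cor:asym} follow by choosing parameters.

\section{Related Work}
\label{app:related}

\textbf{Second moments.}
Bounding the distance to a mixture by the variance of its likelihood ratio is a
classical method in testing \citep{IS}. We combine it with the textbook fact that
martingale differences are orthogonal. For $E$ epochs, \citet{EvD} bound the total
variation distance by $\frac12\sqrt{(1+\nu^2)^E-1}$. This already has the $\sqrt E$
dependence, though not the Gaussian shape of Theorem~\ref{th:gdp}.

\textbf{Gaussian-DP limits.}
\citet{EvD} also prove, by a central limit theorem over epochs, that the composed
trade-off function of the scalar test converges to the Gaussian curve in
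Corollary~\ref{cor:asym}. That result does not include the single-epoch inequality
or a guarantee at finite $M$. \citet{FMT} describe a recent theorem of Feldman and
Shenfeld under which the privacy loss of random allocation is close to that of a
Gaussian mechanism, with a parameter that equals $\nu$ in our setting. We have not
seen that manuscript, and we claim no priority for finite-$M$ Gaussian
approximation as such.

\textbf{Stein kernels.}
These kernels go back to \citet{Stein}. For functions of Gaussian vectors they were
developed by \citet{Chatterjee} and \citet{NP}. The interpolation in
Proposition~\ref{prop:beta} is the usual one from Gaussian comparison inequalities,
which \citet{NPV} combine with such kernels. The last step of the proof of
Theorem~\ref{th:gdp} absorbs an additive error into a factor $f_{0,\delta}$. The idea
of doing so is from \citet{vDE}, and we give a shorter argument.

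\section{Trade-Off Function: Full Proof}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
All expectations are under $P_0$. Given $A$, the densities of $P_k$ and $P_0$ are
products of the $M$ conditional densities in \eqref{eq:model}. They differ only in
the $k$-th factor, so
\[
Y_k:=\frac{dP_k}{dP_0}
=\exp\bigl(\langle v_k,U_k-b_k\rangle-\tfrac12\|v_k\|^2\bigr).
\]
Given $H_k$, the vector $v_k$ is fixed and $U_k-b_k$ is standard Gaussian. Hence
\[
\Ex[Y_k-1\mid H_k]=0,\qquad
\Ex[(Y_k-1)^2\mid H_k]=e^{\|v_k\|^2}-1\le e^{1/\sigma^2}-1 .
\]
For $j<k$, $Y_j$ is a function of $H_k$, so $\Ex[(Y_j-1)(Y_k-1)]=0$. Therefore
\[
S:=\frac{d\bar P}{dP_0}-1=\frac1M\sum_{k=1}^M(Y_k-1)
\qquad\text{has}\qquad \Ex[S]=0,\quad \Ex[S^2]\le\nu^2 .
\]
Every rejection rule has $|\phi-\frac12|\le\frac12$, so by Cauchy--Schwarz
\[
1-\alpha-\beta=\Ex[S\phi]=\Ex\bigl[S(\phi-\tfrac12)\bigr]\le\nu/2\le\delta .
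\]
Replacing $\phi$ by $1-\phi$ gives the same bound with $d$ and $d'$ exchanged. Thus
$f\ge f_{0,\delta}$.

By adaptive composition, $E$ epochs are $f^{\otimes E}$-DP. For a pair of densities
$p_0,p_1$, the minimum over $\phi$ of
$\alpha+\beta=\int(\phi p_0+(1-\phi)p_1)$ is $\int\min\{p_0,p_1\}$. For a pair with
trade-off function $f$, this is at least $1-\delta$. Since
\[
\min\Bigl\{\prod_{i=1}^Ep_0(x_i),\ \prod_{i=1}^Ep_1(x_i)\Bigr\}
\ge\prod_{i=1}^E\min\{p_0(x_i),p_1(x_i)\},
\]
every rule for the $E$-fold product of that pair has $\alpha+\beta\ge(1-\delta)^E$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Condition \eqref{eq:valid} gives $\delta\le1/2$. With $q=e^{1/\sigma^2}$ we have
$K=(q^3+4)/(q-1)^2>1$. For $M\ge3$ every term of \eqref{eq:delta} is positive, so
$\delta\ge2B\mu>\nu/2$ and Theorem~\ref{th:main} applies.

As \citet{vDE} also note, the hypotheses exclude $M=2$. There $q=1+\mu^2\ge2\mu$, so
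$K\mu\ge(q/\mu)^3\ge8$. The last term of \eqref{eq:delta} is about $-4.42$, so we
would have $\delta\ge16B-5>1$.
\end{proof}

For $M\ge3$, \citet{vDE} mention a variant in which $K$ is replaced by
$\Ex|Y-1|^3/(q-1)^2$, where $Y$ is lognormal with mean $1$ and variance $q-1$. This
factor is at least $\Ex[(Y-1)^3]/(q-1)^2=q+2>1$, so the same proof covers it.

\section{Trade-Off Function via a Stein Kernel}
\label{app:stein}

In this appendix $\theta=1/\sigma$, $\omega^2=(e^{4\theta^2}-1)/M$ and
$X\sim N(0,I_M)$. Put
\[
\ell_u(x)=e^{ux-u^2/2},\qquad
S=S(X)=\frac1M\sum_{j=1}^M\bigl(\ell_\theta(X_j)-1\bigr).
\]
The variable $\ell_u(X_j)$ has mean $1$ and variance $e^{u^2}-1$. It is the likelihood
ratio for a shift by $u$ along the $j$-th basis vector $\mathbf e_j$, that is,
\begin{equation}
\Ex[\ell_u(X_j)h(X)]=\Ex[h(X+u\mathbf e_j)].
\label{eq:shift}
\end{equation}

\subsection{Scalar Observations}

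This track does use the reduction of \citet{Chua} and \citet{FS}. We include a proof
by the standard Gaussian simulation.

\begin{lemma}\label{lem:scalar}
For every rule testing $P_0$ against $\bar P$, with errors $\alpha$ and $\beta$, there
is a function $\phi=\phi(X)\in[0,1]$ with $\Ex[\phi]=\alpha$ and
$\Ex[S\phi]=1-\alpha-\beta$.
\end{lemma}

\begin{proof}
Given an input $x\in\mathbb R^M$, draw $A$ and independent standard Gaussian vectors
$\zeta_j$, and define recursively
\[
U_j=b_j+\sigma v_jx_j+(I-\sigma^2v_jv_j^{\top})^{1/2}\zeta_j .
\]
The square root exists because $\|\sigma v_j\|\le1$. If the input is drawn from
$N(\theta\mathbf e_k,I_M)$, with $\mathbf e_0=0$, then $x_j$ is independent of $H_j$ and
\eqref{eq:model} holds. The output then has distribution $P_k$. Let $\phi(x)$ be the
probability that the given rule rejects on this output. Then $\alpha=\Ex[\phi]$, and
\eqref{eq:shift} gives $1-\beta=\Ex[(1+S)\phi]$.
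\end{proof}

\subsection{Integration by Parts}

\begin{proposition}\label{prop:stein}
There is a random variable $\tau=\tau(X)$ with mean $\nu^2$ and variance at most
$\nu^4\omega^2$ such that
\[
\Ex[Sg(S)]=\Ex[\tau g'(S)]
\]
for every $C^1$ function $g$ for which $g$ and $g'$ are bounded.
\end{proposition}

\begin{proof}
Let $h(X)=g(S(X))$, so that $\partial_jh(X)=\theta\ell_\theta(X_j)g'(S)/M$. Using
\eqref{eq:shift} twice,
\begin{align*}
\Ex[(\ell_\theta(X_j)-1)g(S)]
&=\Ex[h(X+\theta\mathbf e_j)-h(X)]\\
&=\int_0^\theta\Ex[\ell_u(X_j)\,\partial_jh(X)]\,du
=\frac1M\Ex[\tau_jg'(S)],
\end{align*}
where
\[
\tau_j=\int_0^\theta\theta\,\ell_u(X_j)\ell_\theta(X_j)\,du
=\int_0^\theta\theta e^{\theta u}\,\ell_{\theta+u}(X_j)\,du .
\]
Averaging over $j$ gives the identity with $\tau=M^{-2}\sum_j\tau_j$.

The weight $\theta e^{\theta u}$ integrates to $e^{\theta^2}-1=M\nu^2$. Each
$\ell_{\theta+u}(X_j)$ has mean $1$ and variance at most $e^{4\theta^2}-1=M\omega^2$.
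So $\tau_j$ has mean $M\nu^2$ and, by Jensen's inequality, variance at most
$(M\nu^2)^2M\omega^2$. The $\tau_j$ are independent, which gives the stated mean and
variance of $\tau$.
\end{proof}

\subsection{False Negative Rate}

\begin{proposition}\label{prop:beta}
Let $\kappa>\nu$ and $x\in\mathbb R$. Every rule testing $P_0$ against $\bar P$ with
$\alpha=\Phi(x)$ satisfies
\[
\beta\ge1-\Phi(x)-\kappa\,\nd(x)-\eta,
\qquad\text{where}\quad
\eta=\frac{\nu^4\omega^2}{10\,\kappa(\kappa^2-\nu^2)}.
\]
\end{proposition}

\begin{proof}
Let $Z\sim N(0,1)$ be independent of $X$, and define
\[
\psi(t)=\Ex\bigl[(S\sin t+\kappa Z\cos t+\kappa x)_+\bigr],\qquad 0\le t\le\pi/2 .
\]
The integrand is Lipschitz in $t$ with the integrable constant $|S|+\kappa|Z|$. At
each $t<\pi/2$ it is almost surely differentiable. So $\psi$ is Lipschitz and we may
differentiate under the expectation.

The integrand is positive exactly when $Z>-W$, where
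$W=(S\sin t+\kappa x)/(\kappa\cos t)$. We integrate over $Z$ and then apply
Proposition~\ref{prop:stein} with $g(S)=\Phi(W)$:
\[
\psi'(t)=\cos t\;\Ex[S\,\Phi(W)]-\kappa\sin t\;\Ex[\nd(W)]
=\frac{\sin t}{\kappa}\,\Ex\bigl[(\tau-\kappa^2)\,\nd(W)\bigr].
\]
The inequality $y-b\le y^2/(4b)$, valid for $b>0$, gives
$\tau-\kappa^2\le(\tau-\nu^2)^2/(4(\kappa^2-\nu^2))$. Also $0\le\nd\le2/5$. The
variance bound on $\tau$ therefore yields $\psi'(t)\le\eta\sin t$, and so
\[
\Ex[(S+\kappa x)_+]=\psi(\pi/2)\le\psi(0)+\eta
=\kappa x\Phi(x)+\kappa\,\nd(x)+\eta .
\]
With $\phi$ from Lemma~\ref{lem:scalar}, we conclude that
\[
1-\alpha-\beta=\Ex[(S+\kappa x)\phi]-\kappa x\Phi(x)\le\kappa\,\nd(x)+\eta .
\qedhere
\]
\end{proof}

\subsection{Multiple Epochs and Proof of Theorem~\ref{th:gdp}}

\begin{proof}[Proof of Theorem~\ref{th:gdp}]
Put $\lambda=\nu+\gamma$. We have $z\ge0$ and $\nu^2(1+z)\le\gamma\le\nu/3$. Hence
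$\lambda\le4\nu/3$ and $\lambda(1+z)\le4/9$.

\emph{Choice of $\kappa$.}
The function
\[
r(x)=\frac{\Phi(x+\lambda)-\Phi(x)}{\nd(x)}=\int_0^\lambda e^{-ux-u^2/2}\,du
\]
is decreasing. Take $\kappa=r(z)$. At $x=z$ the integrand lies between $1-u(1+z)$
and $1$. Since $\lambda^2/2\le\nu^2$, this gives
\[
\lambda\ \ge\ \kappa\ \ge\ \lambda-\nu^2(1+z)\ =\ \nu+\frac{\nu^2\omega^2}{10\delta}.
\]
Thus $\kappa(\kappa^2-\nu^2)\ge2\nu^2(\kappa-\nu)\ge\nu^4\omega^2/(5\delta)$, that is,
$\eta\le\delta/2$. A rule with $0<\alpha\le1-\delta$ has $\alpha=\Phi(x)$ for some
$x\le z$, and then $\kappa\le r(x)$. Proposition~\ref{prop:beta} gives
\begin{equation}
\beta\ge1-\Phi(x+\lambda)-\delta/2=G_\lambda(\alpha)-\delta/2 .
\label{eq:additive}
\end{equation}

\emph{Absorbing the error.}
We use the Mills ratio bound $\nd(z)\le(1+z)\Phi(-z)=(1+z)\delta$. It holds because
$\Phi(-y)-\nd(y)/(1+y)$ tends to $0$ at infinity and has derivative
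$-y\,\nd(y)/(1+y)^2\le0$ for $y\ge0$.

Let $g=G_\lambda\otimes f_{0,\delta}$. By \eqref{eq:tensor}, the derivative of
$G_\lambda-g$ on $(0,1-\delta)$ is $G_\lambda'(a)-G_\lambda'(a/(1-\delta))$. This is at
most $0$ because $G_\lambda$ is convex. So for $a\le1-\delta$,
\[
G_\lambda(a)-g(a)\ \ge\ G_\lambda(1-\delta)\ =\ \delta-\kappa\,\nd(z)
\ \ge\ \delta-\lambda(1+z)\delta\ \ge\ \delta/2 .
\]
Together with \eqref{eq:additive}, this proves $\beta\ge g(\alpha)$ for
$0<\alpha\le1-\delta$. It also holds for $\alpha>1-\delta$, where $g$ vanishes, and for
$\alpha=0$, where Lemma~\ref{lem:scalar} gives $\beta=1$.

The region $\{\beta\ge G_\lambda(\alpha)\}$ is invariant under exchanging $\alpha$ and
$\beta$, and by \eqref{eq:tensor} so is $\{\beta\ge g(\alpha)\}$. The bound therefore
holds for both orders of $d$ and $d'$. Since $g$ is non-increasing, $f\ge g$. The
bound on $f^{\otimes E}$ follows from the rules for $\otimes$ in
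Section~\ref{sec:background}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asym}]
For $M\ge3$ take $\delta=\hat\delta_M$ from \eqref{eq:rates}. Since
$M^{-2}\le\delta=\Phi(-z)\le e^{-z^2/2}$, we have $z\le2\sqrt{\ln M}$, and hence
$\gamma\le\gamma'_M$. For all large $M$ we have $\gamma'_M\le\nu/3$, and
Theorem~\ref{th:gdp} gives
\[
f\ \ge\ G_{\nu+\gamma}\otimes f_{0,\hat\delta_M}
\ \ge\ G_{\mu+\gamma'_M}\otimes f_{0,\hat\delta_M}.
\]
For the finitely many other $M$, set $\hat\delta_M=1$, which makes the bound trivial.

If $E=r_M^2M$ with $r_M\to c$, then $(\nu+\gamma)\sqrt E\to c\sqrt{e^{1/\sigma^2}-1}$
and $1-(1-\hat\delta_M)^E\le E\hat\delta_M\to0$. By \eqref{eq:tensor}, the lower bound on
$f^{\otimes E}$ in Theorem~\ref{th:gdp} converges pointwise to
$G_{c\sqrt{e^{1/\sigma^2}-1}}$. The convergence is uniform, because the functions are
monotone and the limit is continuous on $[0,1]$. For $c=0$ the limit is $1-a$, which
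is also an upper bound on every trade-off function.
\end{proof}

\end{document}
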